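# Power, Bandwidth and Devices in Over-the-Air Federated Meta-Learning: The Optimal Convergence-Generalization Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** When devices pre-train a model over a shared wireless channel, low power and narrow bandwidth both limit overfitting, and both impede learning. This trade-off has been described through upper bounds for particular algorithms. This paper determines it over all protocols, for every problem with finitely many candidate environments. We consider $n$ devices and $N$ uses of a Gaussian multiple access channel with feedback. Each device has energy $E$ at most the noise variance, which is the regime where noise alone can guarantee generalization. We show that the best achievable error is governed by a semidefinite program with one constraint for each of $n$, $E$ and $N$. At fixed accuracy, the converse and the achievability result match up to a logarithm of the number of environments and a further factor $n^{o(1)}$ in bandwidth. Within these factors, no device needs to transmit in more than one round, and reducing bandwidth is always at least as good a regularizer as reducing power. The main tool is a decoupling inequality for fully interactive protocols that holds at every signal-to-noise ratio.

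## I. Introduction

A model that is pre-trained on many devices is useful only if it can be fine-tuned on a new one. Meta-learning-based personalized federated learning (meta-pFL) makes this requirement the training objective [2]. In a wireless network, the updates can be aggregated by letting the devices transmit simultaneously, so that the server receives their noisy sum [4].

Wen, Xing and Simeone [1] analyzed such a protocol, Air-meta-pFL. Their convergence bound improves with the transmit power and with the number of channel uses, while their generalization bound deteriorates with both. They closed by proposing to optimize these two parameters.

Two upper bounds for one algorithm do not show what generalization must cost. A different encoder, a better error-feedback rule or more interaction might remove the cost. Excluding this is difficult because the same data are used in every round. Once a sum has been broadcast, the data sets are dependent given the transcript, and later transmissions can exploit that dependence. This paper bounds what any such strategy can gain and gives a matching protocol.

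### A. Related Works

The generalization analysis in [1] rests on the mutual information bound of Jose and Simeone [3]. Channel noise also provides differential privacy [5]. Lee, Barnes and Özgür [6] proved nearly matching bounds for mean estimation over a Gaussian multiple access channel without feedback.

The closest converses come from privacy. Cheu and Ullman [7] used a hybrid argument to prove lower bounds for selection and parity learning in the pan-private and shuffle models, where each user is processed once. Asi et al. [8] proved a lower bound for selection against arbitrarily many adaptive Gaussian noisy sums. Their model corresponds to ours with a common encoder and unlimited bandwidth. We claim no novelty for the hardness of selection in that setting. Abbe et al. [9] related finite-precision gradient descent to statistical queries, up to polynomial factors.

Problem-by-problem characterizations are known for statistical queries [10] and for local privacy [11], [12]. Our semidefinite program is a relative of the factorization norm in [11], and a logarithm of the class size also separates the bounds in [12]. To our knowledge, no comparably tight characterization was known for interactive noisy sums, with or without a bandwidth limit.

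Our proofs borrow the hybrid argument of [7] and the product structure of communication protocols used in [13]. They also use trimming from robust statistics [14] and the entropy potential of information-directed sampling [15].

### B. Contributions

1. We characterize the minimax error of over-the-air pre-training in terms of devices, energy and channel uses (Theorem IV.1). It is attained, within the stated factors, by a protocol in which each device takes part in one round.
2. We prove a decoupling inequality that reduces any interactive protocol to experiments on a single device (Theorem IV.2).
3. We derive the optimal convergence-generalization trade-off and show that limiting bandwidth attains it (Theorem V.1). Limiting power can be polynomially worse.
4. We find the minimax stationarity error of a sparse meta-learning problem at every signal-to-noise ratio (SNR), up to logarithms (Theorem VI.1).

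Section II gives the model and Section III the protocol. Sections IV and V treat convergence and generalization. Section VI contains examples, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries and System Model

### A. Preliminaries

An *environment* $\tau$ is a distribution over tasks. Each device draws a task from $\tau$ and then $m$ samples from that task. The local data sets $D_1,\dots,D_n$ are therefore i.i.d. We write $P_\tau$ for their common law on a set $\mathcal X$.

A base learner fine-tunes a pre-trained vector $\theta$ on part of a data set $D$. Its loss on the remaining part is the per-task training loss $L(\theta|D)$. The meta-training and meta-test losses are
$$\hat F(\theta)=\frac1n\sum_{i=1}^nL(\theta|D_i),\qquad \bar F_\tau(\theta)=\mathbb E_{D\sim P_\tau}L(\theta|D).$$

Convergence is measured by an arbitrary function $\mathrm{err}(\tau,\theta)\in[0,1]$. Examples are the stationarity error $\min\{1,\|\nabla\bar F_\tau(\theta)\|^2\}$ and the excess of a bounded meta-test loss. No smoothness or convexity is assumed.

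We write $Pf$ for the mean of $f$ under $P$, $\mathrm{TV}$ for total variation distance, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Information is measured in nats. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### B. Communication Model

Let $U$ be a random seed, independent of the data and the noise. At channel use $t=1,\dots,N$, the server receives
$$Y_t=\sum_{i=1}^nx_{i,t}(D_i,U,Y^{t-1})+w_t,\qquad w_t\sim\mathcal N(0,1)\ \text{i.i.d.},\tag{1}$$
and broadcasts $Y_t$ without error. The encoders are arbitrary measurable functions satisfying
$$\sum_{t=1}^Nx_{i,t}^2\le E\quad\text{for every device and all values of the arguments.}\tag{2}$$
The output $\theta$ is a function of $(U,Y^N)$. We call this an *$(n,E,N)$ protocol*. Its transcript $(U,Y^N)$ has law $\Pi_P$ when the data sets are i.i.d. with law $P$.

The model includes local steps, scheduling, sparsification, error feedback and digital coding. A complex channel use counts as two real ones. Our converses also cover fading: put the fading coefficients in $U$, and read $x_{i,t}$ as the received amplitude. Constraint (2) is a peak constraint, whereas [1] constrains average power. Thus Air-meta-pFL is covered when its transmissions are clipped to meet (2).

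For a family $\mathcal T$ of environments, the minimax error is
$$R(n,E,N)=\inf_{(n,E,N)\text{ protocols}}\ \sup_{\tau\in\mathcal T}\ \mathbb E\,\mathrm{err}(\tau,\theta).$$

## III. Single-Transmission Over-the-Air Pre-Training

Let $\mathcal X$ and $\mathcal T$ be finite. Let $\mathcal K$ be the set of positive semidefinite $\mathcal X\times\mathcal X$ matrices with diagonal entries at most $E$. Each $K\in\mathcal K$ defines a feature map $\Psi_K(z)=K^{1/2}e_z$.

A *probe* with kernel $K$ takes $n$ devices and $M$ channel uses. The seed supplies an $M\times|\mathcal X|$ matrix $G$ with i.i.d. $\mathcal N(0,1/M)$ entries. A device holding $z$ transmits
$$x(z)=\mathrm{clip}\big(\tfrac12G\Psi_K(z)\big),\tag{3}$$
where clip is the projection onto the ball of radius $\sqrt E$. The server observes $G$ and $Y=\sum_ix(D_i)+w$.

**Algorithm 1.** The inputs are a prior $\pi_0$ on $\mathcal T$ and the parameters $n,E,M,T$.

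1. For $t=0,\dots,T-1$:
   - Choose $K\in\mathcal K$ to maximize the information $I(\tau;G,Y)$ of the probe under $\tau\sim\pi_t$.
   - Run the probe on $n$ devices that have not yet transmitted.
   - Let $\pi_{t+1}$ be the posterior.
2. Output $\theta$ minimizing $\mathbb E_{\tau\sim\pi_T}\mathrm{err}(\tau,\theta)$, to arbitrary precision.

This is a $(Tn,E,TM)$ protocol. We make no claim about its computational cost.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Finite problem).** The sets $\mathcal X$ and $\mathcal T$ are finite.

**Assumption 2 (Low energy).** $0<E\le1$.

No bound below depends on $|\mathcal X|$ or on the dimension of $\theta$, except in the examples. Proposition V.1 will show that noise alone guarantees a small generalization error only when $E$ is small. Throughout,
$$r=\min\{nE,N\},\qquad \Lambda=\ln(3n)\,e^{4\sqrt{E\ln n}}.$$
Under Assumption 2 we have $\Lambda=n^{o(1)}$. If $E\le1/\ln n$, then $\Lambda=O(\ln n)$.

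### B. The Minimax Error

For a distribution $Q$ on $\mathcal X$ and real $N>0$, let $\mathcal F(Q;n,E,N)$ be the set of maps $\Psi$ from $\mathcal X$ into a Euclidean space such that
$$\underbrace{\max_z\|\Psi(z)\|^2\le E}_{\text{energy}},\qquad \underbrace{n\,\mathrm{Cov}_Q\Psi\preceq I}_{\text{devices}},\qquad \underbrace{\mathrm{tr}(n\,\mathrm{Cov}_Q\Psi)\le N}_{\text{channel uses}}.\tag{4}$$
For a prior $\pi$ on $\mathcal T$, put $Q_\pi=\sum_\tau\pi_\tau P_\tau$. The *effective SNR* of $\pi$ is
$$\Gamma(\pi;n,E,N)=\max_{\Psi\in\mathcal F(Q_\pi;n,E,N)}\ n^2\sum_\tau\pi_\tau\|(P_\tau-Q_\pi)\Psi\|^2.\tag{5}$$

This is a semidefinite program in the Gram matrix $K$ of $\Psi$. The objective is linear in $K$, and $\mathrm{Cov}_Q\Psi$ has the same nonzero eigenvalues as $C_Q^{1/2}KC_Q^{1/2}$, where $C_Q=\mathrm{diag}(Q)-QQ^\top$.

Let $b(\pi)=\inf_\theta\sum_\tau\pi_\tau\mathrm{err}(\tau,\theta)$ be the best error without data. Define
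$$B_\gamma(n,E,N)=\sup\{b(\pi):\Gamma(\pi;n,E,N)\le\gamma\}.$$
This quantity involves no rounds, feedback or decoder.

**Theorem IV.1 (Minimax error).** Under Assumptions 1 and 2, the following hold for every $\gamma\in(0,1)$.

(i) The minimax error satisfies
$$R(n,E,N)\ge B_\gamma(n,E,\Lambda N)-C\sqrt\gamma.$$

(ii) For every real $N>0$, there are integers $T\le C\gamma^{-2}\ln(2|\mathcal T|)$ and $M\le N+C\ln(3n/\gamma)$ such that
$$R(Tn,E,TM)\le B_\gamma(n,E,N)+\gamma.$$
This bound is achieved by Algorithm 1 with a suitably randomized $\pi_0$.

*Proof:* See Appendix C.

Applying (ii) with $\Lambda N$ in place of $N$ and $\gamma=c\epsilon^2$ gives the following.

**Corollary IV.1 (One transmission suffices).** Under Assumptions 1 and 2, let $\epsilon\in(0,1)$. Algorithm 1 achieves error at most $R(n,E,N)+\epsilon$ in $O(\epsilon^{-4}\ln(2|\mathcal T|))$ rounds. Each round takes $n$ fresh devices of energy $E$ and $\Lambda N+O(\ln(3n/\epsilon))$ channel uses.

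Hence unlimited reuse of devices, including any memory mechanism, saves at most a factor $O(\ln(2|\mathcal T|))$ in their number at fixed accuracy.

**Remark IV.1 (Spectral form).** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of the random function $P_\tau/Q_\pi\in L^2(Q_\pi)$, where $\tau\sim\pi$. The constraints (4) imply $\mathrm{tr}(n\,\mathrm{Cov}\Psi)\le r$. Ky Fan's principle therefore gives
$$\Gamma(\pi;n,E,N)\le n\sum_{j\le\lceil r\rceil}\lambda_j.$$
Equality holds if $r$ is an integer and the leading eigenfunctions satisfy $\sum_{j\le r}u_j(z)^2\le nE$ for all $z$; take $\Psi=(u_j)_{j\le r}/\sqrt n$. In that case the network has the effective SNR of $r$ exact sample averages.

**Remark IV.2 (Dependence on $|\mathcal T|$).** Some power of $\ln|\mathcal T|$ is necessary in (ii). Suppose every device observes $\tau$ itself, and err indicates failure to identify it. Random sign features give $\Gamma(\pi;1,1,1)\ge1-\sum_\tau\pi_\tau^2\ge b(\pi)$, so $B_\gamma(1,1,1)\le\gamma$. Yet $n'$ devices of unit energy convey at most $n'^2/2$ nats, by Lemma A.1. Fano's inequality then requires $n'\ge c\sqrt{\ln|\mathcal T|}$.

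### C. A Decoupling Inequality

Fix a protocol and a reference distribution $Q$. For $S\subseteq[n]$, the *split system* has two receivers:
$$V_t=\sum_{i\in S}x_{i,t}+w'_t,\qquad V'_t=\sum_{i\notin S}x_{i,t}+w''_t.$$
The noises are independent $\mathcal N(0,1/2)$ variables. Only $Y_t=V_t+V'_t$ is fed back, so $(U,Y^N)$ has the same law as in (1).

For $k\in[n]$, define a channel $\mathsf W_k$ with input $z\in\mathcal X$ as follows. Draw a uniform $k$-subset $S$ and a uniform $i\in S$. Give $z$ to device $i$, and give independent draws from $Q$ to the others. Run the split system and output $(U,S,i,V,V')$. Let $P\mathsf W_k$ be the output law when $z\sim P$, and let $I_k$ be the input-output information when $z\sim Q$.

**Theorem IV.2 (Decoupling).** Fix an $(n,E,N)$ protocol and a distribution $Q$ on a finite set $\mathcal X$.

(a) For every $E>0$ and every distribution $P$,
$$\mathrm{TV}(\Pi_P,\Pi_Q)\le2\sum_{k=1}^n\mathrm{TV}(P\mathsf W_k,Q\mathsf W_k).\tag{6}$$
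Moreover,
$$I_k\le\min\Big\{E,\ \frac N{2k}\ln\Big(1+\frac{2n^2E}N\Big)\Big\}.\tag{7}$$

(b) If $E\le1$, there is a single $\Psi\in\mathcal F(Q;n,E,\Lambda N)$ such that
$$\mathrm{TV}(\Pi_P,\Pi_Q)\le Cn\|(P-Q)\Psi\|\quad\text{for all }P.$$

*Proof:* See Appendix B.

An ordinary hybrid argument replaces $Q$ by $P$ one device at a time. Its intermediate experiments then depend on $P$, through the devices already replaced. In (6), every other device holds data from $Q$, so the experiments do not depend on $P$.

## V. Generalization Analysis

### A. Meta-Generalization Error

As in [1], the meta-generalization error is $\Delta_\tau=\mathbb E[\bar F_\tau(\theta)-\hat F(\theta)]$. To isolate what the channel guarantees, let $\Delta^*(n,E,N)$ be the supremum of $|\Delta_\tau|$ over all $(n,E,N)$ protocols, environments and losses $L\in[0,1]$. A particular algorithm may generalize better for other reasons.

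**Proposition V.1.** Under Assumption 2,
$$c\sqrt{r/n}\le\Delta^*(n,E,N)\le\sqrt{r\ln(3n)/n}.$$

*Proof:* See Appendix D. The upper bound is a direct application of [3].

### B. Convergence-Generalization Trade-Off

**Theorem V.1 (Optimal trade-off).** Under Assumption 1, let $n^{-1/2}\le\Delta\le1$ and $\gamma\in(0,1)$.

(i) Every choice of $E\le1$ and $N$ with $\Delta^*(n,E,N)\le\Delta$ satisfies
$$R(n,E,N)\ge B_\gamma(n,1,C\Lambda n\Delta^2)-C\sqrt\gamma.$$

(ii) For some $T\le C\gamma^{-2}\ln(2|\mathcal T|)$ and some $N'$,
$$R(Tn,1,N')\le B_\gamma(n,1,n\Delta^2)+\gamma,\qquad \Delta^*(Tn,1,N')\le C\Delta\ln(3nT/\gamma).$$

*Proof:* See Appendix D.

Up to the stated factors, the trade-off curve of every problem is therefore
$$\Delta\ \longmapsto\ B_\gamma(n,1,n\Delta^2).$$
It is attained with unit energy and about $\Delta^2$ channel uses per device. The same guarantee could be obtained by lowering the energy to $\Delta^2$. However, that restricts the feature of every data set in (4), whereas limiting bandwidth restricts only an average.

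## VI. Examples

### A. A Sparse Pre-Trained Vector

Let the samples $X$ lie in $\{\pm1\}^d$, with loss $\frac12\|\varphi-X\|^2$. Fine-tuning is one gradient step of size $\alpha\in(0,1)$. With $\theta_\tau=\mathbb EX$, direct calculation gives
$$\nabla\bar F_\tau(\theta)=(1-\alpha)^2(\theta-\theta_\tau).$$
The stationarity error is thus proportional to $\|\theta-\theta_\tau\|^2$. Consider all environments for which $\theta_\tau$ has at most $s$ nonzero entries.

**Theorem VI.1.** Let $1\le s\le d/5$, and let $E>0$ be arbitrary. Put $r_*=\min\{nE,\,N\ln(1+2n^2E/N),\,d\}$. For every $(n,E,N)$ protocol there is an environment in which, with probability at least $1/3$,
$$\|\theta-\theta_\tau\|^2\ge c\,s\min\Big\{1,\frac d{nr_*}\Big\}.$$
If $N\ge C(s\ln d+\ln n)$, a one-round protocol achieves, in every environment and with probability at least $3/4$,
$$\|\theta-\theta_\tau\|^2\le\frac{C\,sd\ln d}{n\min\{nE,N,d\}}.$$

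*Proof:* See Appendix E.

The upper bound is ordinary compressed sensing, with the noise folding described in [18]. The lower bound shows that interaction and nonlinear encoding can improve it only by logarithms. When both bounds apply, $E\le1$ and $d/n\le r\le d$, the product of the optimal error and $(\Delta^*)^2$ is $sd/n^2$ up to logarithms.

### B. Power Versus Bandwidth

Let $\mathcal X=\{0,+,-\}$. Let $P_\pm$ put mass $p$ on $\pm$ and the rest on $0$. The goal is to identify the sign. For the uniform prior and $N\ge1$, evaluating (5) gives
$$\Gamma=\min\{n^2p^2E,\ np\}.$$

With $E=N=1$, sending $0$ or $\pm1$ succeeds with $O(1/p)$ devices, and $\Delta^*$ is about $\sqrt p$. With unrestricted bandwidth, the same guarantee forces $E$ to be about $p$. Theorem IV.1(i) then requires about $p^{-3/2}$ devices, up to logarithms.

### C. An Exponential Cost

Let the environment be $v\in\{0,1\}^d$. A task is a uniform sign $\varepsilon$, to be fitted by fine-tuning. A sample is $(x,\varepsilon(-1)^{\langle v,x\rangle})$ with $x$ uniform in $\{0,1\}^d$, and $m\ge2$.

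Take $Q$ uniform on data sets. The functions $P_v/Q-1$ are orthogonal, with squared norm $2^{m-1}-1$. By Bessel's inequality and Theorem IV.2(b), a protocol with $E\le1$ identifies a uniform $v$ with probability at most
$$2^{-d}+C\sqrt{2^{m-d}\Lambda nr}.$$

At energy $O(d\ln d)$, each device can reliably send two samples, and $O(d)$ devices suffice by Gaussian elimination. Thus low energy can cost exponentially many devices, and Theorem IV.2(b) needs a restriction on $E$.

## VII. Conclusion and Discussion

In the regime where noise guarantees generalization, the program (5) determines what over-the-air pre-training can achieve. One transmission per device is nearly optimal, and bandwidth is the better resource to limit.

Three limitations remain. The factor $\ln|\mathcal T|$ can be large for high-dimensional families, although Theorem IV.2 is free of it. We do not know whether $\Lambda$ can be made polylogarithmic for constant $E$. Finally, (6) and (7) hold at high energy, but we have no matching characterization for general problems there.

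## Appendix

### A. Important Lemmas

**Lemma A.1 (Adaptive Gaussian shifts).** Let $\mathbb P$ and $\mathbb P'$ be the laws of two sequences whose $t$-th terms, given the past, are $\mathcal N(a_t,\sigma^2I)$ and $\mathcal N(a'_t,\sigma^2I)$. Here $a_t$ and $a'_t$ are functions of the past. Suppose $\sum_t\|a_t-a'_t\|^2\le D$ on every path. Then, for $p\ge1$,
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac D{2\sigma^2},\qquad \mathbb E'\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^p\le\exp\frac{p(p-1)D}{2\sigma^2}.$$

*Proof:* The first bound is the chain rule. For the second, the $p$-th power of the likelihood ratio is a mean-one exponential martingale multiplied by $\exp\big(p(p-1)\sum_t\|a_t-a'_t\|^2/(2\sigma^2)\big)$. ∎

**Lemma A.2 (One receiver).** In (1) or in a split system, suppose a receiver with noise variance $\sigma^2$ hears a set $S$ of $k$ devices. If the data sets are independent, the information between $D_S$ and all receiver outputs, given $U$, is at most
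$$\frac N2\ln\Big(1+\frac{k^2E}{N\sigma^2}\Big).$$

*Proof:* By independence, conditioning also on the other data sets can only increase the information. Consider the reference law in which this receiver outputs i.i.d. $\mathcal N(0,v)$ variables, with $v=\sigma^2+k^2E/N$, while the other receiver follows its usual rule. This law does not depend on $D_S$.

The signal $a_t$ at the receiver satisfies $\sum_ta_t^2\le k^2E$. The divergence from the reference law is therefore
$$\sum_t\mathbb E\Big[\frac12\ln\frac v{\sigma^2}+\frac{\sigma^2+a_t^2}{2v}-\frac12\Big]\le\frac N2\ln\frac v{\sigma^2}.\qquad∎$$

**Lemma A.3 (Moments of a noisy sum).** Let $|f|\le1$ and $Y=\sum_{i=1}^nf(D_i)+w$, with $w\sim\mathcal N(0,1)$. Put $v_P=1+n\mathrm{Var}_Pf$. If the laws of $Y$ under $P$ and $P'$ have Hellinger distance $H\le1/33$, then
$$v_{P'}\le2v_P,\qquad n^2(P'f-Pf)^2\le6H^2v_P.$$

*Proof:* By Cauchy–Schwarz, every function $g$ satisfies
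$$|\mathbb Eg-\mathbb E'g|\le H\sqrt{2\mathbb Eg^2+2\mathbb E'g^2}.$$
Put $Z=Y-nPf$, $v=v_P$ and $u=\mathbb E'Z^2=v_{P'}+n^2(P'f-Pf)^2$. Additivity of cumulants gives $\mathbb EZ^4\le3v^2+4v\le7v^2$. The same bound under $P'$, together with $(a+b)^4\le8(a^4+b^4)$, gives $\mathbb E'Z^4\le56u^2$.

Taking $g=Z^2$ yields $|u-v|\le11H(u+v)\le(u+v)/3$, so $u\le2v$. Taking $g=Z$ then yields the second claim. ∎

### B. Proof of Theorem IV.2

**Step 1: proof of (6).** Fix the seed and an ordering of the devices, and label the devices in that order. For $y\in\mathbb R^N$, let $x_i(z)\in\mathbb R^N$ be the signal of device $i$ when it holds $z$ and the feedback is $y$. We suppress the dependence on $y$. Let $\phi$ be the $\mathcal N(0,I_N/2)$ density, and define
$$p_k(s)=\mathbb E_P\,\phi\Big(s-\sum_{i\le k}x_i(D_i)\Big),\qquad q_k(s)=\mathbb E_Q\,\phi\Big(s-\sum_{i\le k}x_i(D_i)\Big),$$
$$g_k(s)=\mathbb E_Q\,\phi\Big(y-s-\sum_{i>k}x_i(D_i)\Big).$$

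Split the system at $S=[k]$, and let the devices outside $S$ draw from $Q$. Multiplying the conditional Gaussian densities over time shows that $(Y,V)$ has density $p_k(s)g_k(s)$ at $(y,s)$ when the devices in $S$ draw from $P$. When they draw from $Q$, the density is $q_k(s)g_k(s)$. The total variation distance between these two laws is
$$e_k=\iint(q_k-p_k)_+\,g_k\,ds\,dy.$$
We have $e_0=0$, and $e_n$ bounds the distance between the laws of $Y$ under $P$ and $Q$.

For fixed $y$,
$$(q_k-p_k)(s)=\mathbb E_{z\sim P}(q_{k-1}-p_{k-1})(s-x_k(z))+(\mathbb E_{z\sim Q}-\mathbb E_{z\sim P})\,q_{k-1}(s-x_k(z)).$$
Take positive parts, multiply by $g_k$ and integrate. In the first term, translate $s$ by $x_k(z)$, which is constant for fixed $y$ and $z$. This gives
$$e_k\le\iint(q_{k-1}-p_{k-1})_+(s)\ \mathbb E_{z\sim P}\,g_k(s+x_k(z))\,ds\,dy+\alpha_k,$$
where
$$\alpha_k=\iint\big[(\mathbb E_{z\sim Q}-\mathbb E_{z\sim P})\,q_{k-1}(s-x_k(z))\big]_+\,g_k(s)\,ds\,dy.$$

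Now $g_{k-1}(s)=\mathbb E_{z\sim Q}\,g_k(s+x_k(z))$. Also $(q_{k-1}-p_{k-1})_+\le q_{k-1}$, which removes the earlier devices' dependence on $P$ from the error term. Hence
$$e_k\le e_{k-1}+\alpha_k+\beta_k,$$
where
$$\beta_k=\iint q_{k-1}(s)\big[(\mathbb E_{z\sim P}-\mathbb E_{z\sim Q})\,g_k(s+x_k(z))\big]_+\,ds\,dy.$$

Both $\alpha_k$ and $\beta_k$ are total variation distances caused by changing only device $k$ from $Q$ to $P$, while all others draw from $Q$. In $\alpha_k$, the receiver of device $k$ hears $\{1,\dots,k\}$. In $\beta_k$, it hears $\{k,\dots,n\}$.

Average over the seed and a uniformly random ordering. The two receivers play symmetric roles, so
$$\mathbb E\alpha_k=\mathrm{TV}(P\mathsf W_k,Q\mathsf W_k),\qquad \mathbb E\beta_k=\mathrm{TV}(P\mathsf W_{n-k+1},Q\mathsf W_{n-k+1}).$$
Summing over $k$ proves (6).

**Step 2: proof of (7).** Condition on $(U,S,i)$ and the other data sets, and compare with the system in which device $i$ is silent. Lemma A.1, with $\sigma^2=1/2$, gives $I_k\le E$.

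For fixed $(U,S)$, independence gives $\sum_{i\in S}I(D_i;V,V')\le I(D_S;V,V')$. Since $i$ is uniform in $S$, Lemma A.2 gives the second bound.

**Step 3: features.** Assume $E\le1$ from now on. Let $\rho_{k,z}$ be the density of $\mathsf W_k(\cdot|z)$ with respect to $Q\mathsf W_k$. Changing one data set changes the signal by squared norm at most $4E$. Lemma A.1 and the joint convexity of $(a,b)\mapsto a^pb^{1-p}$ give
$$\mathbb E_{Q\mathsf W_k}\rho_{k,z}^p\le e^{4Ep(p-1)}\qquad(p\ge1).\tag{8}$$
Put $\psi_k(z)=\rho_{k,z}-1\in L^2(Q\mathsf W_k)$. Then
$$Q\psi_k=0,\qquad \|\psi_k(z)\|^2\le e^{8E}-1\le e^8E,\qquad 2\,\mathrm{TV}(P\mathsf W_k,Q\mathsf W_k)\le\|P\psi_k\|.$$

We also need a bound on $Q\|\psi_k\|^2$. For $A\ge1$, $u\ge0$ and $\rho>0$,
$$(\rho-1)^2\le2A(\rho\ln\rho-\rho+1)+A^{-u}\rho^{2+u}.$$
The first term suffices for $\rho\le A$, by Taylor's theorem, and the second suffices for $\rho>A$. Take $u=\sqrt{\ln n/(4E)}$ and $\ln A=12E+4\sqrt{E\ln n}$. Averaging over $z\sim Q$ and the output, and using (7) and (8), gives
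$$Q\|\psi_k\|^2\le2AI_k+e^{8E}/n\le C\Lambda N/k.$$

Let $\omega_k=k^{1/2}n^{-3/2}$ and $\psi=\bigoplus_k\sqrt{\omega_k}\,\psi_k$. The values of $\psi$ span a finite-dimensional space. We have $\sum_k\omega_k\le1$, $\sum_k\omega_k/k\le2/n$ and $\sum_k1/\omega_k\le2n^2$. With (6) and Cauchy–Schwarz, these give
$$\|\psi(z)\|^2\le e^8E,\qquad Q\|\psi\|^2\le\frac{C\Lambda N}n,\qquad \mathrm{TV}(\Pi_{P'},\Pi_Q)\le\sqrt2\,n\|P'\psi\|\ \text{ for all }P'.\tag{9}$$

**Step 4: the covariance constraint.** Put
$$\Phi=(\psi,\psi\otimes\psi),\qquad \tilde\Phi=(I+n\,\mathrm{Cov}_Q\Phi)^{-1/2}\Phi.$$
Then $n\,\mathrm{Cov}_Q\tilde\Phi\preceq I$ and $\|\tilde\Phi\|^2\le(1+e^8)\|\psi\|^2$. By (9), a constant multiple of $\tilde\Phi$ lies in $\mathcal F(Q;n,E,\Lambda N)$.

Fix $P$ and let $\kappa=n\|(P-Q)\tilde\Phi\|$. It remains to prove $\mathrm{TV}(\Pi_P,\Pi_Q)\le4e^4\kappa$. We may assume $\kappa\le1/(4e^4)$.

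For a unit vector $a$, put $f=\langle a,\psi\rangle$ and $v=1+nQf^2$. Cauchy–Schwarz, applied to the vectors $(a,0)$ and $(0,a\otimes a)$, gives
$$n|Pf|\le\kappa\sqrt v,\qquad n|(P-Q)f^2|\le\kappa\sqrt{1+nQf^4}\le e^4\kappa\sqrt v.$$
It follows that $1+n\mathrm{Var}_Pf\ge v/2$. Hence $n^2(Pf)^2\le2\kappa^2(1+n\mathrm{Var}_Pf)$ for every unit $a$.

Write $\delta=P\psi$, $\Sigma=\mathrm{Cov}_P\psi$ and $h=n(I+n\Sigma)^{-1}\delta$. The last inequality says that
$$\|h\|^2+n\,h^\top\Sigma h=n^2\delta^\top(I+n\Sigma)^{-1}\delta\le2\kappa^2.$$
Define
$$P'(z)=P(z)\big(1-\langle h,\psi(z)-\delta\rangle\big).$$
This is a probability distribution, since the inner product has mean zero and absolute value at most $2\sqrt2e^4\kappa<1$. Moreover,
$$P'\psi=\delta-\Sigma h=h/n,\qquad \mathrm{KL}(P'\|P)\le h^\top\Sigma h\le2\kappa^2/n.$$
Pinsker's inequality for the $n$ data sets gives $\mathrm{TV}(\Pi_P,\Pi_{P'})\le\kappa$. By (9), $\mathrm{TV}(\Pi_{P'},\Pi_Q)\le\sqrt2\|h\|\le2\kappa$. Thus $\mathrm{TV}(\Pi_P,\Pi_Q)\le3\kappa$. ∎

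### C. Proof of Theorem IV.1

**Converse.** Let $\Gamma(\pi;n,E,\Lambda N)\le\gamma$, and put $Q=Q_\pi$. For any protocol, Theorem IV.2(b) and Jensen's inequality give
$$\sum_\tau\pi_\tau\mathrm{TV}(\Pi_{P_\tau},\Pi_Q)\le C\sqrt\gamma.$$
Under $\Pi_Q$ the output is independent of $\tau$, so its average error is at least $b(\pi)$. The true average error is therefore at least $b(\pi)-C\sqrt\gamma$. This proves (i).

**Achievability.** Set $\eta=c_0\gamma$ for a sufficiently small absolute constant $c_0$, and set $M=\lceil N+3\ln(n^2/\eta)\rceil$. Let $J(\pi)$ be the largest information of a probe under the prior $\pi$. The maximum exists because $\mathcal K$ is compact and the information is continuous in $K$. The main step is the implication
$$J(\pi)\le\eta\quad\Longrightarrow\quad b(\pi)\le B_\gamma(n,E,N)+\gamma/4.\tag{10}$$
A few outlying environments can make $\Gamma(\pi)$ large while contributing little information. We remove them by a fixed-point argument.

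**Step 1: trimming.** Assume $J(\pi)\le\eta$. Let $\nu_\tau^K$ be the law of $(G,Y)$ in the probe with kernel $K$, and put
$$h_\tau(K)=H\Big(\nu^K_\tau,\ \sum_\sigma\pi_\sigma\nu_\sigma^K\Big).$$
This is continuous in $K$. Since $H^2\le\mathrm{KL}$, we have $\sum_\tau\pi_\tau h_\tau(K)^2\le\eta$ for all $K\in\mathcal K$.

Let $h_0=1/400$, and define the prior
$$\pi^K_\tau\propto\pi_\tau\big(1-h_\tau(K)^2/h_0^2\big)_+.$$
Its normalizing constant is at least $1-\eta/h_0^2\ge1/2$. Therefore $\pi^K$ is continuous in $K$, and
$$\pi^K\le2\pi,\qquad \mathrm{TV}(\pi,\pi^K)\le\eta/h_0^2.\tag{11}$$

For a prior $\pi'$, let $\mathcal A(\pi')\subseteq\mathcal K$ be the set of optimal Gram matrices in (5). It is nonempty, compact and convex. The feasible set varies continuously with $\pi'$. Indeed, its graph is closed, and shrinking a feasible matrix makes both prior-dependent constraints strict. By Berge's maximum theorem, $\mathcal A$ has a closed graph.

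Apply Kakutani's fixed-point theorem to $(\pi',K)\mapsto\{\pi^K\}\times\mathcal A(\pi')$. We obtain a pair with $\pi'=\pi^K$ and $K\in\mathcal A(\pi')$. Fix this pair, and write $Q=Q_{\pi'}$, $\Psi=\Psi_K$ and $\Sigma=\mathrm{Cov}_Q\Psi$.

**Step 2: the trimmed prior has small effective SNR.** Fix $\sigma,\tau$ in the support of $\pi'$, and let $\delta=(P_\tau-P_\sigma)\Psi$. Let $H_G(\sigma,\tau)$ be the Hellinger distance between their probe outputs given $G$. Then
$$d_{\sigma\tau}^2:=\mathbb E_GH_G(\sigma,\tau)^2\le(h_\sigma+h_\tau)^2\le4h_0^2.$$

Let $e(z)=\frac12G\Psi(z)-x(z)$ be the clipping error in (3). We have $\Pr(\chi_M^2>4M)\le e^{-0.8M}$. Cauchy–Schwarz then gives $\mathbb E_G\|e(z)\|^2\le e^{-0.4M}\le\eta/n^2$ for every $z$.

Gordon's inequality [16, Prop. 10.1] states that $\mathbb E\|GA\|\le\|A\|+\|A\|_F/\sqrt M$ for a fixed matrix $A$. By (4), it gives $\mathbb E\|G\Sigma^{1/2}\|\le2/\sqrt n$.

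Each of the following events has probability at least $0.9$. The first follows from the chi-squared lower tail, and the others from Markov's inequality.

1. $\|G\delta\|\ge\|\delta\|/10$.
2. $\sqrt n\,\|G\Sigma^{1/2}\|\le20$.
3. $(Q+P_\sigma+P_\tau)\|e\|^2\le30\eta/n^2$.
4. $H_G(\sigma,\tau)^2\le10d_{\sigma\tau}^2$.
5. $\sum_\zeta\pi'_\zeta H_G(\sigma,\zeta)^2\le40h_0^2$.

Fix a $G$ satisfying all five. Let $a$ be a unit vector in the direction of $(P_\tau-P_\sigma)x$, chosen arbitrarily if that vector is zero. Put $f=\langle a,x\rangle$, so that $|f|\le1$, and put $v_\zeta=1+n\mathrm{Var}_{P_\zeta}f$. Events 2 and 3 give
$$\sum_\zeta\pi'_\zeta v_\zeta\le1+n\mathrm{Var}_Qf\le261.$$
By event 5 and Markov's inequality, some $\zeta$ satisfies both $v_\zeta\le783$ and $H_G(\sigma,\zeta)^2\le120h_0^2<33^{-2}$.

Apply Lemma A.3 to $\langle a,Y\rangle$. For the pair $(\zeta,\sigma)$ it gives $v_\sigma\le1566$. For the pair $(\sigma,\tau)$, using event 4, it then gives
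$$n^2\|(P_\tau-P_\sigma)x\|^2\le Cd_{\sigma\tau}^2.$$
Since $\frac12G\delta=(P_\tau-P_\sigma)(x+e)$, events 1 and 3 imply
$$n^2\|\delta\|^2\le C(d_{\sigma\tau}^2+\eta).$$

This inequality does not involve $G$, and it holds for every pair in the support of $\pi'$. Average it over independent $\sigma,\tau\sim\pi'$. The optimality of $K$ and (11) give
$$\Gamma(\pi';n,E,N)=\frac{n^2}2\,\mathbb E\|(P_\tau-P_\sigma)\Psi\|^2\le C\Big(\sum_\tau\pi'_\tau h_\tau^2+\eta\Big)\le C\eta.$$
For small $c_0$ this is at most $\gamma$, so $b(\pi')\le B_\gamma(n,E,N)$. Also $b(\pi)\le b(\pi')+\mathrm{TV}(\pi,\pi')\le b(\pi')+\gamma/4$. This proves (10).

**Step 3: counting rounds.** Run Algorithm 1 with $\tau\sim\pi_0$ and $T=\lceil4\ln(2|\mathcal T|)/(\eta\gamma)\rceil$. The chain rule gives
$$\sum_{t<T}\mathbb EJ(\pi_t)\le\ln|\mathcal T|.$$
Hence some $t<T$ satisfies $\Pr(J(\pi_t)>\eta)\le\gamma/4$. The posteriors form a martingale and $b$ is concave. By (10),
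$$\mathbb Eb(\pi_T)\le\mathbb Eb(\pi_t)\le B_\gamma(n,E,N)+\gamma/2.$$

This bounds the average error for every $\pi_0$. Apply the minimax theorem to the convex hull of the resulting error vectors in $[0,1]^{\mathcal T}$. It gives a mixture of these protocols with error at most $B_\gamma(n,E,N)+\gamma$ in every environment. The seed implements the mixture. ∎

### D. Proofs of Proposition V.1 and Theorem V.1

**Upper bound on $\Delta^*$.** For $L\in[0,1]$, the bound of [3] states that $|\Delta_\tau|\le\sqrt{I(\theta;D_{1:n})/(2n)}$. By independence and Lemma A.1,
$$I(\theta;D_{1:n})\le\sum_iI\big(D_i;Y^N\mid U,(D_j)_{j\ne i}\big)\le nE/2.$$
Lemma A.2 bounds the same information by $\frac N2\ln(1+n^2)\le N\ln(3n)$. The upper bound follows.

**Lower bound on $\Delta^*$.** Let each task be a point mass at a uniform pair $(j,\varepsilon)\in[N]\times\{\pm1\}$. A device sends $\varepsilon\sqrt E$ in channel use $j$, and the server outputs $\theta=\mathrm{sign}(Y)$. The base learner returns $\theta$, and the loss is $\mathbf 1\{\theta_j\ne\varepsilon\}$.

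The meta-test loss is $1/2$. By symmetry,
$$\Delta_\tau=\tfrac12\Pr\big(|w+\sqrt E\,S_J|<\sqrt E\big),$$
where $S_J$ is a sum of $J\sim\mathrm{Bin}(n-1,1/N)$ independent signs. Unimodality of the binomial law and Chebyshev's inequality give
$$\Pr\big(\sqrt E\,|S_J|\le1\mid J\big)\ge c/\sqrt{1+JE}.$$
On this event, $w$ falls in the required interval with probability at least $c\sqrt E$. By Jensen's inequality,
$$\Delta_\tau\ge c\sqrt{E/(1+nE/N)}\ge c\sqrt{r/n}.\qquad∎$$

**Theorem V.1.** In (i), Proposition V.1 gives $r\le Cn\Delta^2$. The energy constraint implies $\mathrm{tr}(n\,\mathrm{Cov}_Q\Psi)\le nE$, so
$$\mathcal F(Q;n,E,\Lambda N)\subseteq\mathcal F(Q;n,1,C\Lambda n\Delta^2).$$
Enlarging $\mathcal F$ can only increase $\Gamma$ and decrease $B_\gamma$. The claim follows from Theorem IV.1(i).

For (ii), apply Theorem IV.1(ii) with $E=1$ and $N=n\Delta^2\ge1$, and take $N'=TM$. Then $M\le Cn\Delta^2\ln(3n/\gamma)$. Proposition V.1 gives
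$$\Delta^*(Tn,1,TM)\le\sqrt{M\ln(3Tn)/n}\le C\Delta\ln(3nT/\gamma).\qquad∎$$

### E. Proof of Theorem VI.1

**Lower bound.** Let $a^2=\min\{1,d/(80nr_*)\}$. For $A\subseteq[d]$, let each task be a point mass at a vector $X$ with independent coordinates and mean $a\mathbf 1_A$. Identify the data set with $X$, and call its law $P_A$.

Fix $A$ with $|A|=s-1$, and take $Q=P_A$. For $j\notin A$ we have $P_{A\cup\{j\}}=(1+aX_j)Q$. Writing $O$ for the output of $\mathsf W_k$ under $Q$,
$$2\,\mathrm{TV}(P_{A\cup\{j\}}\mathsf W_k,Q\mathsf W_k)=a\,\mathbb E\big|\mathbb E[X_j|O]\big|.$$
By Pinsker's inequality and independence of the coordinates,
$$\sum_{j\notin A}\mathbb E\big(\mathbb E[X_j|O]\big)^2\le2\sum_{j\notin A}I(X_j;O)\le2I_k.$$

There are at least $0.8d$ choices of $j$. By (6), the average over $j$ of $\mathrm{TV}(\Pi_{P_{A\cup\{j\}}},\Pi_Q)$ is at most $a\sum_k\sqrt{2.5I_k/d}$. Pinsker's inequality for the raw data also bounds it by $a\sqrt{n/2}$. Using (7) and $\sum_kk^{-1/2}\le2\sqrt n$, the average is at most
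$$a\sqrt{5nr_*/d}\le1/4.$$

Let $\hat A$ index the $s$ largest entries of $\theta$. Under $\Pi_Q$, a uniform $j\notin A$ lies in $\hat A$ with probability at most $s/(0.8d)\le1/4$. Under $P_{A\cup\{j\}}$, this probability is therefore at most $1/2$.

For a uniformly random support of size $s$, the set $\hat A$ thus misses at least $s/2$ of its elements on average. It misses at least $s/4$ of them with probability at least $1/3$. Pair each missed index $j$ with a distinct $j'\in\hat A$ outside the support. Since $\theta_{j'}\ge\theta_j$,
$$(a-\theta_j)^2+\theta_{j'}^2\ge a^2/2.$$
The squared error is therefore at least $sa^2/8$ with probability at least $1/3$, for some support.

**Upper bound.** Let $G$ be an $N\times d$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. Device $i$ takes one sample $X_i$ and sends $\frac12\sqrt{E/d}\,GX_i$, or stays silent if this would violate (2). With probability at least $1-ne^{-0.8N}$, no device is silent. After rescaling, the server then has
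$$y=G\theta_\tau+\xi',\qquad \xi'=G\xi+w',$$
where $\xi=\frac1n\sum_iX_i-\theta_\tau$ and $w'\sim\mathcal N\big(0,\frac{4d}{n^2E}I\big)$. It outputs the $s$-sparse least-squares estimate $\theta$.

For $N\ge Cs\ln d$, the restricted isometry property [17] states that, with probability at least $0.99$, all $2s$-sparse vectors $u$ satisfy $\frac12\|u\|^2\le\|Gu\|^2\le2\|u\|^2$. For $u=\theta-\theta_\tau$, optimality of $\theta$ gives $\|Gu\|^2\le2\langle\xi',Gu\rangle$. Hence
$$\|u\|^2\le32s\,\|G^\top\xi'\|_\infty^2.$$

Given $\xi$ and the column $G_j$, the variable $\langle G_j,\xi'\rangle$ is Gaussian. Its mean is $\xi_j\|G_j\|^2$, and its variance is at most $\|G_j\|^2\big(\|\xi\|^2/N+4d/(n^2E)\big)$. Hoeffding's inequality gives $\|\xi\|_\infty^2\le C\ln d/n$, and Markov's inequality gives $\|\xi\|^2\le Cd/n$, each with probability at least $0.99$. A union bound over $j$ shows that, with overall probability at least $3/4$,
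$$\|u\|^2\le Cs\ln d\,\Big(\frac1n+\frac d{nN}+\frac d{n^2E}\Big).\qquad∎$$
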